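# Optimal Designs for the Generalized Partial Credit Model with Ordered Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally optimal items in the generalized partial credit model (GPCM) are known to be degenerate: their thresholds are infinitely reversed and their intermediate categories are never used. We study test design under the usual requirement that thresholds be ordered, for any number of categories. We prove that the information function of every such item is an exact mixture of the information functions of *balanced* items, whose thresholds all coincide. The mixing density is explicit. Its positivity follows from a sharp inequality for the characteristic function of a log-concave distribution. Balanced items therefore form a minimal essentially complete class, simultaneously for all criteria that increase with the test information. For weight distributions that satisfy a sharp exponential moment condition, whether symmetric or not, every Bayes optimal design consists of finitely many balanced items. The same holds for exact optimal tests of every sufficiently large length. These items use the largest available number of categories, and all categories are equally likely at the item's location.

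*Keywords:* optimal design; Bayesian design; complete class; partial credit model; ordered thresholds; log-concavity; item response theory.

## 1. Introduction

Many items in educational and psychological tests are scored in more than two ordered categories. The partial credit model (Andrich, 1978; Masters, 1982) describes such an item by one threshold for each pair of adjacent categories, and the generalized partial credit model (GPCM; Muraki, 1992) adds a discrimination parameter. A test constructor must decide how many categories to use, how far apart the thresholds should be, and where to place the items on the ability scale.

Bürkner, Schwabe and Holling (2019) treated these choices as an optimal design problem and reached an answer that they regarded as paradoxical. The information at a given ability approaches its supremum only when the intermediate categories lose all their probability, with the first threshold tending to $+\infty$ and the last to $-\infty$. For symmetric weight distributions they gave necessary conditions for this limiting item to be Bayes optimal, and they examined sufficiency numerically for up to three categories. They left asymmetric weights open. They also pointed out that the limiting item defeats the purpose of ordinal scoring, and suggested looking to other models for more realistic optimal items.

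We stay within the GPCM and require the thresholds to be ordered. The interpretation of reversed thresholds is debated (Adams, Wu & Wilson, 2012; Andrich, 2013), but ordering is a standard requirement in scale construction (Linacre, 2002). It leads to a real trade-off. Close thresholds give a high and narrow information function, while distant thresholds give a low and wide one (Dodd & Koch, 1987). For three categories, Akkermans and Muraki (1997) determined how the modes and the maximum depend on the distance. Since abilities are unknown, one might expect the best distance to grow with the uncertainty about them.

We show that it does not. Any information function obtained by spreading the thresholds *within* an item can be reproduced exactly by spreading items with equal thresholds *across* the scale. On a bounded ability range it can be strictly improved at every point. As a result, optimal designs use items with equal thresholds and as many categories as possible.

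The closest earlier representation is due to Huynh (1994, 1996), who factored a partial credit item into independent binary and indecomposable trinary items. We start from the same polynomial factorization, but our components retain all categories, and their weights are not evidently positive. Complete class theorems such as those of Yang and Stufken (2009) compare designs at a fixed parameter value, whereas our comparison holds at all abilities at once. Bayes optimal designs for the dichotomous Rasch model were studied by Graßhoff, Holling and Schwabe (2012). We know of no earlier complete class or Bayes optimality theorem for ordered thresholds.

Section 2 sets up the model. Section 3 contains the mixture representation and the complete class theorem, and Section 4 treats Bayesian designs, both approximate and exact. Section 5 gives examples that also delimit the assumptions. Section 6 discusses the results, and the Appendix contains all proofs.

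## 2. The Model

An item $x=(\alpha,\tau_1,\dots,\tau_L)$ has categories $0,\dots,L$, discrimination $\alpha$ and thresholds $\tau_j$. A person with ability $\theta$ reaches category $j$ with probability

$$\pi_j(\theta,x)=\exp\Big(\alpha\sum_{i=1}^j(\theta-\tau_i)-K_x(\theta)\Big),$$

where $K_x$ is the normalizing term. Item parameters are known, and responses are independent given $\theta$. The Fisher information is $M(\theta,x)=K_x''(\theta)$. Since $K_x'$ increases from $0$ to $\alpha L$,

$$\int M(\theta,x)\,d\theta=\alpha L. \tag{1}$$

We fix a maximal number $n=J+1\ge3$ of categories and a maximal discrimination, which we take to be $1$ by scaling $\theta$. The design region is

$$\mathcal X=\{(\alpha,\tau_1,\dots,\tau_L):\ 1\le L\le J,\ \ 0<\alpha\le1,\ \ \tau_1\le\dots\le\tau_L\}.$$

Ordering of the thresholds is equivalent to log-concavity of the response distribution, $\pi_j^2\ge\pi_{j-1}\pi_{j+1}$.

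We call an item in $\mathcal X$ *full* if $L=J$ and $\alpha=1$. The *balanced* item $e_t$ is the full item with $\tau_1=\dots=\tau_J=t$. At $\theta=t$, each of its categories has probability $1/n$. Its information is $M(\theta,e_t)=m(\theta-t)$, where

$$m(\theta)=\frac1{4\sinh^2(\theta/2)}-\frac{n^2}{4\sinh^2(n\theta/2)},\qquad m(0)=\frac{J(J+2)}{12}. \tag{2}$$

An (approximate) design $\xi$ is a probability measure on $\mathcal X$, with information $M(\theta,\xi)=\int M(\theta,x)\,\xi(dx)$. A test of $N$ items corresponds to the design with weight $1/N$ on each of them. A design is *balanced* if it is concentrated on balanced items. We identify it with its distribution $\zeta$ of locations, so that its information is the convolution $m*\zeta$.

## 3. A Complete Class of Designs

Throughout, let

$$y=\frac{2\pi}{n},\qquad \gamma=\frac nJ,\qquad \kappa(t)=\frac{\gamma}{2\pi}\,\frac{\sin(\pi/J)}{\cosh(\gamma t)+\cos(\pi/J)}.$$

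For a full item we have $K_x(\theta)=\log Z(e^\theta)$, where $Z(z)=\sum_{j=0}^Jc_jz^j$ and $c_j=\exp(-\tau_1-\dots-\tau_j)$. Because $Z$ has no nonnegative zeros, there are complex numbers $b_1,\dots,b_J$ with

$$Z(e^\theta)=\prod_{k=1}^J(1+e^{\theta-b_k}),\qquad |\operatorname{Im}b_k|<\pi. \tag{3}$$

When they are real, the $b_k$ are the difficulties of Huynh's binary items. Ordering confines them to a narrower strip. This fact is essentially known (cf. Handelman, 2013, Proposition 1.7).

**Lemma 1.** *For an unbalanced full item, $Z$ has no zero with $|\arg z|\le y$. Equivalently, $|\operatorname{Im}b_k|<\pi-y$ for all $k$.*

The function $\kappa$ is analytic on this strip, so the formula in our main theorem is well defined.

**Theorem 1.** *For every unbalanced full item $x$, the function*

$$\mu_x(t)=\sum_{k=1}^J\kappa(t-b_k)$$

*is a strictly positive probability density on $\mathbb R$, and*

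$$M(\theta,x)=\int m(\theta-t)\,\mu_x(t)\,dt\qquad\text{for all }\theta\in\mathbb R. \tag{4}$$

Identity (4) is a Fourier computation. The substance of the theorem is positivity, which turns $\mu_x$ into a design. We prove it by deforming the thresholds and showing that the minimum of the suitably normalized density can never reach zero. This requires two properties of log-concave sequences.

**Lemma 2.** *Let $p_0,\dots,p_J$ be positive and log-concave, and let $r_h=\sum_{j=0}^{J-h}p_jp_{j+h}$. For every $\lambda>0$, the sequence*

$$\rho_h=\frac{r_h}{\sinh((n-h)\lambda)},\qquad h=0,\dots,J,$$

*is unimodal. More precisely, $\rho_h>\rho_{h+1}$ implies $\rho_{h+1}>\rho_{h+2}$.*

**Lemma 3.** *For an unbalanced full item and any ability, let $\Phi(s)=|\sum_j\pi_je^{ijs}|^2$. Then*

$$-\tan(y/2)\,\Phi'(y)>\Phi(y)\,(1-\Phi(y)). \tag{5}$$

For balanced items the two sides of (5) are equal at every ability, so the inequality is sharp.

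The representation extends to the rest of the design region. Fewer categories or a lower discrimination cause a loss of mass.

**Proposition 1.** *For every $x\in\mathcal X$ there is a unique nonnegative measure $\mu_x$ with $M(\cdot,x)=m*\mu_x$. Its total mass is $\alpha L/J$.*

**Theorem 2.**

*(a) For every design $\xi$ there is a balanced design $\zeta$ with $M(\theta,\zeta)\ge M(\theta,\xi)$ for all $\theta\in\mathbb R$. No balanced design dominates a different balanced design in this sense.*

*(b) If $\xi$ is not balanced and $\Theta\subset\mathbb R$ is bounded, there is a balanced design $\zeta$ with finite support such that $M(\theta,\zeta)>M(\theta,\xi)$ for all $\theta\in\Theta$.*

*(c) For any items $x_1,\dots,x_N\in\mathcal X$ there are locations $t_1,\dots,t_N$ with*

$$\sum_{i=1}^N M(\theta,e_{t_i})\ \ge\ \sum_{i=1}^N M(\theta,x_i)-\frac{J(J+2)}{12}\qquad\text{for all }\theta\in\mathbb R.$$

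Part (a) says that the balanced designs form a minimal essentially complete class. It applies to local, Bayesian and maximin criteria, and to meeting a lower bound on the test information. Part (c) shows that rounding to a test of given length costs at most the peak information of one item, however long the test is.

In particular, the locally optimal item at $\theta_0$ exists and is $e_{\theta_0}$. Consider the item with $\alpha=1$ and thresholds $(-1,0,1)$ used as an illustration by Bürkner et al. (2019). Its information is about $0.79$ at $\theta=0$ and $0.60$ at $\theta=\pm1$. The attainable optimum is $1.25$, which is larger by factors of about $1.6$ and $2.1$.

## 4. Bayesian Optimal Designs

Let $\Pi$ be a weight distribution on the ability scale, with expectation $\mathbb E$. We use the criteria

$$\psi_0(\xi)=\mathbb E[\log M(\theta,\xi)],\qquad \psi_{-1}(\xi)=-\mathbb E[M(\theta,\xi)^{-1}],$$

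and their sensitivity functions (Chaloner & Larntz, 1989; Firth & Hinde, 1997)

$$\phi_v(x,\xi)=\frac{\mathbb E[M(\theta,x)\,M(\theta,\xi)^{v-1}]}{\mathbb E[M(\theta,\xi)^v]}-1,\qquad v\in\{0,-1\}.$$

Our only assumption on $\Pi$ is

$$\mathbb E\big[e^{(1-v)|\theta|}\big]<\infty. \tag{6}$$

It holds for every distribution with bounded support and every finite mixture of normal distributions, regardless of spread or symmetry.

**Theorem 3.** *Assume (6).*

*(a) A $\psi_v$-optimal design exists, and every $\psi_v$-optimal design consists of finitely many balanced items. The optimal design is unique if the support of $\Pi$ has a finite accumulation point.*

*(b) A design $\xi$ is $\psi_v$-optimal if and only if $\phi_v(e_t,\xi)\le0$ for all $t\in\mathbb R$.*

Thus optimality over the whole design region can be checked on a single curve, whatever the number of categories.

For a test of fixed length, an unbalanced item might still be useful, because it can imitate fractions of several balanced items. The next theorem excludes this for long tests. It also covers strictly ordered thresholds. Let $\mathcal X_\delta$ consist of the items in $\mathcal X$ with $\tau_{j+1}-\tau_j\ge\delta$ for all $j$.

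**Theorem 4.** *Assume (6). A $\psi_v$-optimal test of $N$ items from $\mathcal X_\delta$ exists for all $N\ge1$ and $\delta\ge0$. There are $N_0$ and $\delta_0>0$, depending only on $\Pi$, $J$ and $v$, with the following property. If $N\ge N_0$ and $0\le\delta\le\delta_0$, then every item of every optimal test is full and has all gaps $\tau_{j+1}-\tau_j$ equal to $\delta$. In particular, for $\delta=0$ all its items are balanced.*

## 5. Examples

*Example 1* (Three categories). Let $J=2$ and $\tau=(-d/2,d/2)$ with $d>0$. Define the real or purely imaginary number $\beta$ by $2\cosh\beta=e^{d/2}$ and $|\operatorname{Im}\beta|<\pi/3$. Theorem 1 gives

$$\mu_x(t)=\frac3\pi\,\frac{\cosh(3t/2)\cosh(3\beta/2)}{\cosh 3t+\cosh3\beta}.$$

With $w=1+2\cosh\theta$ we have $m''=(w^3+9w^2-36w-54)/w^4$, which is negative for $|\theta|\le0.9$. Suppose that $\Pi$ is concentrated on an interval of length at most $0.9$. Moving a location to the nearest point of this interval increases the information on it. By Jensen's inequality, so does replacing several locations in the interval by their mean. Hence the Bayes optimal design is a single balanced item for every such $\Pi$ and both criteria.

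*Example 2* (Logistic distribution). Let $\ell(\theta)=e^\theta/(1+e^\theta)^2$. The *binomial item*, with ordered thresholds $\tau_j=\log(j/(n-j))$, has $Z(z)=(1+z)^J$ and information $J\ell$. If $\Pi$ has density $\ell$, then (1) and Jensen's inequality give

$$\mathbb E\log\frac{M(\theta,\xi)}{J\ell(\theta)}\le\log\frac{\int M(\theta,\xi)\,d\theta}{J}\le0 .$$

So this unbalanced item is $\psi_0$-optimal, and the only balanced optimal design has the continuous density $J\kappa$. By the Cauchy–Schwarz inequality, the same is true for $\psi_{-1}$ when the density of $\Pi$ is proportional to $\ell^2$. In both cases $\mathbb E e^{s|\theta|}<\infty$ for all $s<1-v$. The exponent in (6) therefore cannot be lowered.

*Example 3* (Short tests). Fix $N$ and let $\Pi$ be uniform on $\{0,s,\dots,Ns\}$. Any $N$ balanced items leave one of these abilities at distance at least $s/3$ from all locations, so their best criterion value tends to $-\infty$ as $s\to\infty$. It stays bounded below for the test consisting of $e_{2s},\dots,e_{Ns}$ and the full item with thresholds $(0,s,\dots,s)$. Hence $N_0$ must depend on $\Pi$.

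*Example 4* (Category-specific discriminations). Bürkner et al. (2019) also allow a separate discrimination for each step. In that model equal thresholds need not give a complete class. Take seven steps with discriminations $(1,\varepsilon,\varepsilon,1,\varepsilon,\varepsilon,1)$.

With all thresholds zero, the normalizing sum tends to $(1+e^\theta)^3$ as $\varepsilon\to0$, and its first or last term dominates when $|\operatorname{Re}\theta|\ge3$. For small $\varepsilon$, the information is therefore bounded and analytic on $|\operatorname{Im}\theta|<11\pi/12$. So is every mixture of its translates.

If instead the last threshold is large, the normalizing sum is locally close to $1+3e^\theta+3e^{2\theta}$. By Hurwitz's theorem, the information then has a pole with imaginary part near $5\pi/6$, so it is not such a mixture. Nor is it dominated by one, since the areas under the two curves are equal.

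## 6. Discussion

Once thresholds are required to be ordered, optimal designs for the GPCM exist and make full use of partial credit. The three choices described in the Introduction separate. The number of categories should be as large as possible, the thresholds should be as close as possible, and uncertainty about ability should be met by varying the item locations. The first of these conclusions presupposes that categories can be added without lowering the attainable discrimination. Since all optimal items share one threshold pattern, the optimal design lies within the rating scale model of Andrich (1978).

The results extend beyond the two Bayesian criteria. The Kullback–Leibler divergence between the responses at $\theta$ and $\theta'$ is $\int_\theta^{\theta'}(\theta'-u)M(u,x)\,du$, so Theorem 2(a) also covers criteria that increase with it. In adaptive testing, Proposition 1 shows that the posterior expected information is maximized over $\mathcal X$ by a balanced item at every step.

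Some questions remain. The locations and weights in Theorem 3 generally have to be computed numerically, and our proof of Theorem 4 gives no explicit values of $N_0$ or $\delta_0$. We have not determined the optimal items under large minimal gaps, such as those recommended by Linacre (2002). Example 4 shows that category-specific discriminations call for a different complete class.

## 7. Appendix

We write $\hat f(s)=\int e^{ist}f(t)\,dt$ and $U(z)=1+z+\dots+z^J$. Let $\mathcal O$ be the set of threshold vectors of unbalanced full items. It is defined by $\tau_1\le\dots\le\tau_J$ and $\tau_1<\tau_J$. Hence it is convex, and it contains the binomial item of Example 2.

We first record some properties of $m$. It is even and positive, and $m(\theta)e^{|\theta|}\to1$ as $|\theta|\to\infty$. It is bounded and analytic on every closed substrip of $|\operatorname{Im}\theta|<y$. It is also strictly decreasing on $(0,\infty)$. Indeed, $m'(\theta)=2\theta^{-3}(f(n\theta/2)-f(\theta/2))$ with $f(u)=u^3\cosh u/\sinh^3u$. The inequality $f'(u)<0$ is equivalent to $2u(\cosh 2u+2)>3\sinh2u$, which follows by comparing power series.

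**Proof of Lemma 1.** We must show that $\sum_j\pi_j(\theta,x)e^{ijs}\ne0$ for all $\theta$ and $0<|s|\le y$. The sequence $(\pi_j)$ is unimodal and not constant. It is therefore a positive combination of indicators of integer intervals $I$ that all contain a mode $j_0$, and at least one of these has $|I|<n$. An interval with midpoint $a$ contributes

$$e^{isa}\,\frac{\sin(|I|s/2)}{\sin(s/2)}.$$

The real factor is nonnegative, and it is positive if $|I|<n$. All midpoints lie in $[j_0/2,(j_0+J)/2]$, so the angles $sa$ lie in an interval of length $|s|J/2<\pi$. Hence the sum is nonzero. ∎

**Proof of Lemma 2.** Fix $h\le J-2$ and put $u=n-h\ge3$. Scale $p$ so that $r_{h+1}=1$, and write

$$T=r_h,\qquad R=r_{h+2},\qquad c=T+R,\qquad D=T-R,\qquad W=1-TR.$$

We claim that

$$c=2\cosh\sigma\ \text{ with }\sigma>0\quad\Longrightarrow\quad R\le\frac{\sinh((u-2)\sigma)}{\sinh((u-1)\sigma)}. \tag{7}$$

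To see that this suffices, suppose that $\rho_h>\rho_{h+1}$ and $\rho_{h+2}\ge\rho_{h+1}$. Then

$$T>\frac{\sinh(u\lambda)}{\sinh((u-1)\lambda)},\qquad R\ge\frac{\sinh((u-2)\lambda)}{\sinh((u-1)\lambda)}.$$

Adding gives $c>2\cosh\lambda$, so $\sigma>\lambda$. This contradicts (7), whose right side is strictly decreasing in $\sigma$. We prove (7) in three steps.

*Step 1: Chebyshev's inequality on two blocks.* Put $p_{-1}=p_n=0$. For $k=0,\dots,u-1$, define

$$\nu_k=p_kp_{k+h},\qquad A_k=\frac{p_{k-1}}{p_k},\qquad B_k=\frac{p_{k+h+1}}{p_{k+h}}.$$

By log-concavity, $A_k$ is nondecreasing, $B_k$ is nonincreasing, and $A_kB_k\le1$. Moreover, $A_0=B_{u-1}=0$, $\nu_kA_k=\nu_{k-1}B_{k-1}$, and

$$\sum\nu_k=T,\qquad\sum\nu_kA_k=\sum\nu_kB_k=1,\qquad\sum\nu_kA_kB_k=R.$$

In particular, $W=\sum_{k<l}\nu_k\nu_l(A_l-A_k)(B_k-B_l)>0$.

Let $g_i=\sum_{k<i}\nu_kB_k$, so that $0=g_0<g_1<\dots<g_{u-1}=1$. For $1\le i\le u-1$, let $T_i=\sum_{k<i}\nu_k$ and $R_i=\sum_{k<i}\nu_kA_kB_k$, and note that $\sum_{k<i}\nu_kA_k=g_{i-1}$. Chebyshev's sum inequality on the blocks $k<i$ and $k\ge i$ gives

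$$T_iR_i\le g_{i-1}g_i,\qquad (T-T_i)(R-R_i)\le(1-g_{i-1})(1-g_i).$$

Let $g$ be either $g_{i-1}$ or $g_i$. Multiply the first inequality by $1-g$ and the second by $g$, and add. The right sides sum to $g(1-g)$, and we obtain

$$(T_i-gT)(R_i-gR)\le Wg(1-g).$$

With $\eta_i=T_i-R_i$, this reads

$$(T_i+R_i-cg)^2\le(\eta_i-Dg)^2+4Wg(1-g),\qquad g\in\{g_{i-1},g_i\}. \tag{8}$$

Since $A_kB_k\le1$ and $A_0=B_{u-1}=0$, we have $0<\eta_1\le\dots\le\eta_{u-1}<D$.

*Step 2: A single value can replace all the $\eta_i$.* List the pairs

$$(\eta_1,Dg_0),\ (\eta_1,Dg_1),\ (\eta_2,Dg_1),\ (\eta_2,Dg_2),\ \dots,\ (\eta_{u-1},Dg_{u-1})$$

as $(X_l,Y_l)$. Both coordinates are nondecreasing. We claim that some index $j$ satisfies $|X_j-Y_l|\ge|X_l-Y_l|$ for all $l$.

Otherwise, each $j$ has an index $f(j)$ with $|X_j-Y_{f(j)}|<|X_{f(j)}-Y_{f(j)}|$. Summing squares over a cycle of $f$ gives $\sum(X_j-Y_{f(j)})^2<\sum(X_j-Y_j)^2$, contrary to the rearrangement inequality. (This is the envy-cycle argument of fair division; cf. Varian, 1974.)

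Put $\eta=X_j\in(0,D)$ and

$$q(g)=(\eta-Dg)^2+4Wg(1-g).$$

By (8), $|T_i+R_i-cg|\le\sqrt{q(g)}$ for $g\in\{g_{i-1},g_i\}$. Therefore

$$c\,(g_i-g_{i-1})\le\sqrt{q(g_{i-1})}+\sqrt{q(g_i)}. \tag{9}$$

*Step 3: Summation.* The quadratic $q$ is positive on $[0,1]$ and satisfies $\sqrt{q(0)}+\sqrt{q(1)}=D$. Its leading coefficient is $D^2-4W=c^2-4=w^2$, where $w=2\sinh\sigma$. For $0\le g<g'\le1$,

$$\tanh\Big(\frac w2\int_g^{g'}\frac{dt}{\sqrt{q(t)}}\Big)=\frac{w\,(g'-g)}{\sqrt{q(g)}+\sqrt{q(g')}}. \tag{10}$$

To check this, write $q(t)=w^2(t-t_0)^2+q_0$. Substitute for $t-t_0$ a multiple of $\sinh$, $\cosh$ or $\exp$, according as $q_0$ is positive, negative or zero.

Since $w/c=\tanh\sigma$, (9) and (10) give $\frac w2\int_{g_{i-1}}^{g_i}q^{-1/2}\le\sigma$. Summing over $i$ and applying (10) to $[0,1]$ yields $w/D\le\tanh((u-1)\sigma)$. Thus

$$R=\frac{c-D}2\le\cosh\sigma-\sinh\sigma\coth((u-1)\sigma)=\frac{\sinh((u-2)\sigma)}{\sinh((u-1)\sigma)}.\qquad∎$$

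**Proof of Lemma 3.** We match moments and count sign changes, a classical method (Karlin & Studden, 1966; see Eitan, 2021, for its use with log-concave laws). By shifting the thresholds, we may take $\theta=0$.

For the geometric distribution proportional to $e^{\lambda j}$ on $\{0,\dots,J\}$, with $\lambda\ne0$, the function corresponding to $\Phi$ is

$$\Phi_\lambda(s)=\frac{|U(e^{\lambda+is})|^2}{U(e^\lambda)^2}=\frac{\cosh n\lambda-\cos ns}{\cosh n\lambda-1}\cdot\frac{\cosh\lambda-1}{\cosh\lambda-\cos s}. \tag{11}$$

Define

$$\omega(\lambda)=\frac{1-\cos y}{\cosh\lambda-\cos y}.$$

Then $\Phi_\lambda(y)=1-\omega(\lambda)$ and $-\tan(y/2)\,\Phi_\lambda'(y)/\Phi_\lambda(y)=\omega(\lambda)$. So $\Phi_\lambda$ gives equality in (5).

For the binomial item, $\Phi(s)=\cos^{2J}(s/2)$. Here (5) holds because

$$J\tan^2(y/2)>J\sin^2(y/2)\ge1-\cos^{2J}(y/2).$$

As $\mathcal O$ is connected, it remains to exclude equality in (5) on $\mathcal O$.

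Suppose that equality holds. By Lemma 1, $0<\Phi(y)<1$, so there is a $\lambda>0$ with $\Phi_\lambda(y)=\Phi(y)$. Then also $\Phi_\lambda'(y)=\Phi'(y)$.

Let $r_h$ be the autocorrelation of $(\pi_j)$ as in Lemma 2, so that $\Phi(s)=r_0+2\sum_{h\ge1}r_h\cos hs$. The autocorrelation of the geometric distribution is a constant multiple of $\sinh((n-h)\lambda)$. Hence, by Lemma 2,

$$\Phi(s)-\Phi_\lambda(s)=\sum_{h=0}^J\Delta_h\cos hs,$$

where the indices with $\Delta_h>0$ are consecutive. Equality of the values at $0$ and $y$ and of the derivatives at $y$ means that

$$\sum_h\Delta_h\,F(\Gamma(hy))=0\quad\text{for every affine }F:\mathbb R^2\to\mathbb R, \tag{12}$$

where $\Gamma(t)=(\cos t,\ t\sin t)$.

Not all $\Delta_h$ vanish. Otherwise $Z(z)Z(1/z)$ would be proportional to $U(e^\lambda z)U(e^\lambda/z)$. Then $Z$ would have a zero with argument $\pm y$, contrary to Lemma 1. Since $\sum\Delta_h=0$, both signs occur.

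The slope of $\Gamma$ is $-1-t\cot t$, which is strictly increasing on $(0,\pi)$ and on $(\pi,2\pi)$. Thus $\Gamma$ runs from $(1,0)$ to $(-1,0)$ along a strictly concave graph above the horizontal axis, and returns along a strictly convex graph below it. The points $\Gamma(hy)$ therefore lie in cyclic order on a strictly convex closed curve. Those with $\Delta_h>0$ are consecutive, so some affine $F$ is positive on them and negative on the others. This contradicts (12). ∎

**Proof of Theorem 1.** Write $\mu=\mu_x$.

*Step 1: The identity.* We use the standard integrals

$$\hat\ell(s)=\frac{\pi s}{\sinh\pi s},\qquad\int\frac{e^{ist}\sin a}{\cosh t+\cos a}\,dt=\frac{2\pi\sinh as}{\sinh\pi s}\quad(0<a<\pi), \tag{13}$$

where $\ell$ is the logistic density. The second gives $\hat\kappa(s)=\sinh(\pi s/n)/\sinh(\pi sJ/n)$.

By (3), $M(\theta,x)=\sum_k\ell(\theta-b_k)$. The functions $\ell$ and $\kappa$ are analytic on the strips $|\operatorname{Im}t|<\pi$ and $|\operatorname{Im}t|<\pi-y$, respectively, and decay exponentially along them. By Lemma 1 we may shift contours to obtain

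$$\hat M(s)=\hat\ell(s)\sum_ke^{isb_k},\qquad\hat\mu(s)=\hat\kappa(s)\sum_ke^{isb_k}.$$

For the balanced item $e_t$, the numbers in (3) are

$$b_k=t+i(ky-\pi),\qquad k=1,\dots,J. \tag{14}$$

Summing a geometric series gives

$$\hat m(s)=\frac{\pi s}{\sinh\pi s}\cdot\frac{\sinh(\pi sJ/n)}{\sinh(\pi s/n)}=\frac{\hat\ell(s)}{\hat\kappa(s)}>0. \tag{15}$$

Hence $\hat M=\hat m\hat\mu$, which is (4), and $\int\mu=J\hat\kappa(0)=1$. The function $\mu$ is continuous and decays exponentially. It is real because the nonreal $b_k$ come in conjugate pairs.

*Step 2: The tails are positive.* With $w=e^{\gamma t}$ we have $\mu(t)=w\,G(\tau,w)$, where

$$G(\tau,w)=\frac{\gamma\sin(\pi/J)}{\pi}\sum_{k=1}^J\frac{e^{-\gamma b_k}}{1+2\cos(\pi/J)\,we^{-\gamma b_k}+w^2e^{-2\gamma b_k}}. \tag{16}$$

Since $1<\gamma<2$, there is a constant $C_\gamma>0$ such that

$$\int_0^\infty\big(e^{-b}z-\log(1+e^{-b}z)\big)z^{-\gamma-1}\,dz=C_\gamma e^{-\gamma b}\qquad(|\operatorname{Im}b|<\pi).$$

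This follows by scaling for real $b$ and then by analytic continuation. Summing over the $b_k$ gives

$$C_\gamma\sum_ke^{-\gamma b_k}=\int_0^\infty\big(e^{-\tau_1}z-\log Z(z)\big)z^{-\gamma-1}\,dz. \tag{17}$$

For the balanced item $e_{\tau_1}$ the left side is zero, by (14) and $\gamma y=2\pi/J$. For $\tau\in\mathcal O$ we have $Z(z)<U(e^{-\tau_1}z)$ for all $z>0$, so (17) is positive. Thus

$$\lim_{t\to-\infty}e^{-\gamma t}\mu(t)=G(\tau,0)>0.$$

Replacing $\tau$ by $(-\tau_J,\dots,-\tau_1)$ replaces $b_k$ by $-b_k$ and $\mu(t)$ by $\mu(-t)$. So $e^{\gamma t}\mu(t)$ has a positive limit at $+\infty$.

*Step 3: If $\mu\ge0$, then $\mu>0$.* Integrating (4) twice from $-\infty$ gives

$$\log Z(e^\theta)=\int\log U(e^{\theta-t})\,\mu(t)\,dt.$$

Both sides continue analytically to $|\operatorname{Im}\theta|<y$. Fix a real $\theta$ and let $\Phi$ be as in Lemma 3. Taking real parts at $\theta+is$ gives

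$$\log\Phi(s)=\int\log\Phi_{\theta-t}(s)\,\mu(t)\,dt,\qquad 0\le s<y. \tag{18}$$

By Lemma 1, the left side is smooth up to $s=y$.

Put $\varepsilon=2\pi-ns$ and let $\varepsilon\downarrow0$. The logarithm of the first factor in (11) tends to zero for $\lambda\neq0$. It lies between $0$ and the integrable function $\log\frac{\cosh n\lambda+1}{\cosh n\lambda-1}$. The logarithm of the second factor is bounded in absolute value by $\log\frac{\cosh \lambda+1}{\cosh \lambda-1}$. Dominated convergence gives

$$\log\Phi(y)=\int\log\big(1-\omega(\theta-t)\big)\,\mu(t)\,dt. \tag{19}$$

Next, differentiate (18) for $s<y$, using

$$-\partial_s\log\Phi_\lambda(s)=\frac{\sin s}{\cosh\lambda-\cos s}+\frac{n\sin\varepsilon}{\cosh n\lambda-\cos\varepsilon}.$$

For small $\varepsilon$ the last term is positive. By (13) its integral over $\lambda$ is $2(\pi-\varepsilon)$, and its mass outside any neighborhood of $0$ tends to zero. Therefore

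$$-\tan(y/2)\,\frac{\Phi'(y)}{\Phi(y)}=\int\omega(\theta-t)\,\mu(t)\,dt+2\pi\tan(y/2)\,\mu(\theta). \tag{20}$$

If $\mu\ge0$, Jensen's inequality applied to (19) shows that the integral in (20) is at most $1-\Phi(y)$. By Lemma 3, the left side of (20) exceeds $1-\Phi(y)$. Hence $\mu(\theta)>0$.

*Step 4: Deformation.* The multiset $\{b_k\}$ depends continuously on $\tau\in\mathcal O$ and stays in the open strip of Lemma 1. So $\cosh(\gamma t)\mu_x(t)$ extends to a continuous function on $\mathcal O\times[-\infty,\infty]$, and its minimum over $t$ is continuous in $\tau$.

This minimum is never zero. By Step 2, a zero minimum would be attained at a finite $t$, which Step 3 excludes. For the binomial item all $b_k$ vanish and $\mu_x=J\kappa$, so the minimum is positive there. Since $\mathcal O$ is connected, it is positive everywhere. ∎

**Proof of Proposition 1.** The mass is determined by (1), and uniqueness follows from $\hat m>0$. For full items, existence follows from Theorem 1, with a point mass at $t$ for $e_t$.

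Let $\alpha=1$ and $L<J$. Append $J-L$ thresholds equal to $H$ and let $H\to\infty$. The information functions converge pointwise to $M(\cdot,x)$. The mixing distributions have a vaguely convergent subsequence. Its limit represents $M(\cdot,x)$, because $m$ is continuous and vanishes at infinity.

For $\alpha<1$ we have $M(\theta,(\alpha,\tau))=\alpha^2M(\alpha\theta,(1,\alpha\tau))$. It therefore suffices to represent $\alpha^2m(\alpha\theta)$, that is, to show that $\hat m(s/\alpha)/\hat m(s)$ is a characteristic function. The product formula for $\sinh$ gives

$$\log\frac{\pi s/a}{\sinh(\pi s/a)}=2\int_0^\infty\frac{\cos su-1}{u\,(e^{au}-1)}\,du\qquad(a>0).$$

With (15), this yields

$$\log\frac{\hat m(s/\alpha)}{\hat m(s)}=2\int_0^\infty(\cos su-1)\,\frac{\Lambda(\alpha u)-\Lambda(u)}{u}\,du,$$

where

$$\Lambda(u)=\frac1{e^u-1}+\frac1{e^{nu}-1}-\frac1{e^{\gamma u}-1}.$$

Now

$$-4\Lambda'(u)=\frac1{\sinh^2(u/2)}+\frac n{\sinh^2(nu/2)}-\frac\gamma{\sinh^2(\gamma u/2)}>0,$$

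because $\sinh(\gamma u/2)\ge\gamma\sinh(u/2)$. So $(\Lambda(\alpha u)-\Lambda(u))/u$ is nonnegative. It is $O(u^{-2})$ at zero and decays exponentially. The Lévy–Khintchine formula completes the proof. ∎

**Proof of Theorem 2.** For fixed $L$, the measure $\mu_x$ is weakly continuous in $x$, since its Fourier transform is $\hat M/\hat m$. Hence $\mu_\xi=\int\mu_x\,\xi(dx)$ is well defined. It has mass at most one, and $M(\cdot,\xi)=m*\mu_\xi$.

(a) Obtain $\zeta$ by adding the missing mass of $\mu_\xi$ at $0$. The information of every balanced design has integral $J$. If one dominates another, the two information functions therefore coincide. Since $\hat m>0$, so do the designs.

(b) We may assume that $\Theta$ is compact. If $\mu_\xi$ has mass less than one, the design in (a) is strictly better everywhere.

Otherwise $\xi$ is concentrated on full items and gives positive weight to unbalanced ones. By Theorem 1, $\mu_\xi((H,\infty))>0$ for every $H$. Choose $H$ so large that $m(\theta-t)<m(\theta)$ for all $\theta\in\Theta$ and $t>H$, and move the mass of $(H,\infty)$ to $0$. This gives a strict improvement on $\Theta$.

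In both cases the improvement is bounded below on $\Theta$ by a positive constant. Since $m$ is bounded and Lipschitz, it persists under a sufficiently fine discretization of the design.

(c) Add mass to $\sum_i\mu_{x_i}$ to obtain a measure $\nu$ of mass $N$, with distribution function $F$. Put $t_i=\inf\{t:F(t)\ge i-\frac12\}$ and $\tilde F(t)=\#\{i:t_i\le t\}$. Then $|F-\tilde F|\le\frac12$. Integration by parts gives

$$\Big|\sum_im(\theta-t_i)-(m*\nu)(\theta)\Big|\le\frac12\int|m'|=m(0).\qquad∎$$

**Proof of Theorem 3.** Let $\mathcal S$ be the vaguely compact set of measures on $\mathbb R$ with mass at most one. For $\nu\in\mathcal S$, define $\psi_v(\nu)$ using the information function $m*\nu$, with $\psi_v(0)=-\infty$. Since $m(\theta)e^{|\theta|}$ is bounded above and away from zero, there is a constant $C>0$ with

$$Ce^{-|\theta|}\,(m*\nu)(0)\le(m*\nu)(\theta)\le m(0)\qquad(\nu\in\mathcal S).$$

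Suppose that $m*\nu_k\to m*\nu$ pointwise, as happens under vague convergence. If $\nu\ne0$, then (6) and dominated convergence give

$$\psi_v(\nu_k)\to\psi_v(\nu),\qquad(m*\nu_k)^{v-1}\to(m*\nu)^{v-1}\ \text{ in }L^1(\Pi). \tag{21}$$

If $\nu=0$, Fatou's lemma gives $\psi_v(\nu_k)\to-\infty$. So $\psi_v$ attains its maximum on $\mathcal S$, necessarily at a measure of mass one. By Theorem 2(a), this balanced design is optimal among all designs.

The derivative of $\psi_v$ at $\xi$ in the direction of a design $\xi'$ is $\mathbb E[M(\theta,\xi)^v]\int\phi_v(x,\xi)\,\xi'(dx)$. The same bounds justify differentiating under the expectation. By concavity, $\xi$ is optimal if and only if $\phi_v(\cdot,\xi)\le0$ on $\mathcal X$. In that case $\xi$ is concentrated on the zeros of $\phi_v(\cdot,\xi)$, because $\int\phi_v(x,\xi)\,\xi(dx)=0$. Proposition 1 gives

$$\phi_v(x,\xi)=\frac{\alpha L}{J}-1+\int\phi_v(e_t,\xi)\,\mu_x(dt), \tag{22}$$

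which proves (b).

Let $\xi$ be optimal. The function $t\mapsto1+\phi_v(e_t,\xi)$ is the convolution of $m$ with a finite measure. It is therefore real analytic and vanishes at infinity. Hence $\phi_v(e_t,\xi)$ has only finitely many zeros. By (22), $\phi_v(x,\xi)<0$ if $x$ is not full. The same holds if $x$ is full and unbalanced, since $\mu_x$ then has a density. So $\xi$ consists of finitely many balanced items.

Finally, strict concavity implies that two optimal designs have the same information on the support of $\Pi$. If this set has a finite accumulation point, the information functions agree everywhere by analyticity. By Theorem 2(a), the designs are equal. ∎

**Proof of Theorem 4.**

*Step 1: Compactness and existence.* Every sequence of items has a subsequence along which $L$ is constant, $\alpha$ converges in $[0,1]$, and each threshold converges in $[-\infty,\infty]$. The information then converges pointwise. The limit is zero if $\alpha\to0$ or if no threshold has a finite limit. Otherwise it is the information of the item formed from the limiting discrimination and the finite limiting thresholds. If this item is full, the parameter vectors themselves converge to it.

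The limiting item belongs to $\mathcal X_\delta$ whenever the sequence does. Apply this to a maximizing sequence of $N$-item tests, and replace any zero limits by arbitrary items of $\mathcal X_\delta$. Fatou's lemma shows that the resulting test is optimal.

*Step 2: Opening a gap causes a first-order loss.* Let $\zeta$ be an optimal approximate design, and suppose that $\phi_v(e_t,\zeta)=0$. For items with $L=J$, use the coordinates $\alpha$, $\tau_1$ and $d_j=\tau_{j+1}-\tau_j$. We claim that

$$\partial_\alpha\phi_v(e_t,\zeta)>0,\qquad\partial_{d_j}\phi_v(e_t,\zeta)<0\quad(1\le j<J). \tag{23}$$

These derivatives exist. Indeed, near $e_t$ the parameter derivatives of $M(\theta,x)$ are continuous in $(\theta,x)$ and decay exponentially in $\theta$, uniformly in $x$. The first inequality follows from (22), which gives $\phi_v(x,\zeta)\le\alpha-1$ for $\alpha\le1$.

For the second, consider $G$ from (16). The zeros of $U$ are simple, so $G$ is smooth near $\tau=(t,\dots,t)$, $w=0$. Expanding in $w$ gives

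$$G(\tau,w)=\frac\gamma\pi\sum_{l\ge1}(-w)^{l-1}\sin(l\pi/J)\sum_{k=1}^Je^{-l\gamma b_k}.$$

For balanced $\tau$, (14) shows that the inner sum vanishes unless $J$ divides $l$. In that case the sine vanishes. Hence $G=0$ whenever all $d_j=0$.

On the other hand, $\partial_{d_j}Z(z)=-\sum_{l>j}(l-j)c_lz^l<0$ for $z>0$, and $\partial_{d_j}\log Z(z)=O(\min(z^2,1))$. We may therefore differentiate (17), and we find that $\partial_{d_j}G(\tau,0)>0$ at the balanced item. By continuity,

$$G(\tau,w)\ge C_1\sum_jd_j$$

for some $C_1>0$, all small $w$, and all ordered $\tau$ near $(t,\dots,t)$.

Consequently, there are a fixed interval $I$ of positive length and a constant $C_2>0$ such that $\mu_x\ge C_2\sum_jd_j$ on $I$, for all unbalanced full items $x$ near $e_t$. The function $s\mapsto\phi_v(e_s,\zeta)$ is nonpositive and has finitely many zeros. So (22) gives $\phi_v(x,\zeta)\le-C_3\sum_jd_j$ with $C_3>0$. This proves (23).

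*Step 3: Long tests.* Suppose that the assertion fails. Then there are $N_k\to\infty$, $\delta_k\to0$, and optimal $N_k$-item tests $\xi_k$ from $\mathcal X_{\delta_k}$, each containing an item $x_k$ that is not of the stated form.

Take an optimal approximate design, which has finite support by Theorem 3. Round its weights to multiples of $1/N_k$ and open all its gaps to $\delta_k$. By (21), the criterion values of these tests tend to the approximate optimum. Hence so do the values $\psi_v(\xi_k)$. Along a subsequence, $\mu_{\xi_k}$ therefore converges vaguely to an optimal balanced design $\zeta$. By Step 1, we may also assume that $M(\cdot,x_k)$ converges pointwise to a function $M_\infty$.

Choose a support point $t_0$ of $\zeta$. Form $\xi_k'$ from $\xi_k$ by replacing $x_k$ with the full item $x_k'$ that has thresholds $t_0+j\delta_k$. Then $\mu_{\xi_k'}$ also converges vaguely to $\zeta$. Optimality of $\xi_k$ and concavity give

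$$0\ge N_k\big(\psi_v(\xi_k')-\psi_v(\xi_k)\big)\ge\mathbb E\big[(M(\theta,x_k')-M(\theta,x_k))\,M(\theta,\xi_k')^{v-1}\big].$$

By (21), it follows that

$$\mathbb E[M_\infty(\theta)\,M(\theta,\zeta)^{v-1}]\ge\mathbb E[M(\theta,e_{t_0})\,M(\theta,\zeta)^{v-1}].$$

Thus $M_\infty$ is the information of an item $x$ with $\phi_v(x,\zeta)\ge0$. By the proof of Theorem 3, $x=e_t$ for some $t$ with $\phi_v(e_t,\zeta)=0$. By Step 1, $x_k$ eventually has $J$ thresholds, and its parameters converge to those of $e_t$.

The derivative of $\psi_v(\xi_k)$ with respect to a parameter of the item $x_k$ is

$$N_k^{-1}\,\mathbb E\big[\partial M(\theta,x_k)\,M(\theta,\xi_k)^{v-1}\big].$$

By (21), for large $k$ it has the same sign as the corresponding derivative in (23). If $x_k$ had $\alpha<1$, increasing $\alpha$ would improve the test. If it had a gap larger than $\delta_k$, decreasing that gap would improve the test. So $x_k$ is full with all gaps equal to $\delta_k$, a contradiction. ∎
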